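# Sharp Asymptotics for Distributed Storage Allocation when $pT>1$

Claude

*Autonomous unpublished manuscript*

*Abstract*—A unit-size data object is coded and stored on $n$ nodes under a total budget $T$, and each node is reachable independently with probability $p$. For fixed $p$ and $T$ with $pT>1$, Leong, Dimakis, and Ho showed that the gap between an optimal allocation and maximal spreading vanishes as $n$ grows. Their bound, however, is almost the whole failure probability of maximal spreading. For all such $p$ and $T$, we determine the optimal failure probability with relative error at most $n^{-1/3+o(1)}$, in terms of a variational problem that depends on $n$ only through the fractional part of $n/T$. For integer $T$, the ratio of the two failure probabilities has upper limit exactly $pT$. We also find exactly optimal allocations for all sufficiently large $n$ in several parts of this regime: for every $T>1$ when $p$ is close enough to $1/T$; for every integer $T$ when $pT\le 1+c$, where $c>0$ is an absolute constant; and for every $p>1/T$ when $T\in\{\frac54,\frac43,\frac32,2,3,4,5\}$. In these cases it is optimal to spread evenly except on a bounded number of nodes, which are either all empty or all given a double share.

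## I. INTRODUCTION

Suppose that node $i$ of a storage system holds an amount $x_i\ge0$ of coded data, where $x_1+\dots+x_n\le T$. A data collector reaches each node independently with probability $p$. With a suitable code, it recovers the unit-size object exactly when the nodes it reaches hold a total of at least $1$. The allocation problem is to choose the $x_i$ so that failure is as unlikely as possible.

Let $F_n^*$ be the smallest failure probability, and let $F_n$ be the failure probability of *maximal spreading*, $x_i=T/n$. The main theorem of Leong, Dimakis, and Ho [1] states that

$$F_n-F_n^*\le pT\,\mathbb P\Big[\mathcal B(n-1,p)\le\Big\lceil\frac nT\Big\rceil-2\Big],$$

where $\mathcal B$ denotes a binomial random variable. For fixed $p$ and $T$ with $pT>1$, the right side tends to zero. But $F_n$ is itself exponentially small, and the right side equals $(1-O(1/n))F_n$. The theorem therefore leaves open how much reliability a better allocation can gain, and what such an allocation looks like.

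**Our Contribution:** For all fixed $p$ and $T$ with $pT>1$, we determine the ratio $F_n^*/F_n$ up to a vanishing error. In general the ratio does not converge, since it depends on the rounding loss $\lceil n/T\rceil-n/T$. For integer $T$ we obtain $\limsup F_n/F_n^*=pT$.

We then remove the error term in several ranges of parameters, by identifying an exactly optimal allocation for large $n$. These ranges include an interval of access probabilities for every real budget, and all $p>1/T$ for seven small budgets. For general parameters our answer is a variational formula, which we do not evaluate in closed form.

**Related Work:** The bound of [1] is unchanged in the journal version [2]. Ntranos et al. [3] considered unequal access probabilities. Daskalakis et al. [4] gave an additive approximation scheme, which does not efficiently resolve exponentially small failure probabilities. The complementary regime $pT\le1$ is the subject of a conjecture of Csóka; see [5].

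Alon et al. [6] related access to a fixed number of nodes to fractional matchings. In that model, the Manickam–Miklós–Singhi conjecture, recently proved by Fan and Chen [7] and by Wen and Lv [8], shows that at least a fraction $r/n$ of the $r$-subsets fail when $r<n/T$ and $n\ge4r$. Summing over $r$ gives $F_n/F_n^*\le T+o(1)$ for $T\ge4$, and a weaker counting bound in [7] gives a constant for every $T>1$. Thus a bounded ratio already follows from known results. Our concern is its precise value and the allocations that attain it.

Doubled and halved weights occur in extremal constructions for the Erdős–Kleitman problem [9]–[11], where $p=1/2$ and the total weight lies just below an integer. The doubling construction is due to Frankl and Kupavskii [10], and our Lemma 5 uses the partition averaging familiar from that problem. Lemma 2 adapts Servedio's critical index [12], which was applied to storage in [4]. For comparisons of fixed-size and independent sampling under low-influence assumptions, see [13]. Exponential changes of measure are standard in large deviations.

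Section II states the results, and Section III proves them.

## II. PROBLEM DEFINITION AND MAIN RESULTS

Throughout, $T>1$ and $p\in(1/T,1)$ are fixed, and "large $n$" means $n\ge n_0(p,T)$. We use the following notation:

- $\theta=1/T$
- $k=\lceil n\theta\rceil$, the number of nodes needed under maximal spreading
- $v_n=k-n\theta\in[0,1)$, the rounding loss
- $z=\dfrac{1-p}{p(T-1)}\in(0,1)$, $\quad y=1-z$, $\quad t=\ln(1/z)$
- $\langle x\rangle=x-\lfloor x\rfloor$, and $\|\cdot\|$ is the Euclidean norm

With $Y_i$ independent Bernoulli$(p)$ variables, the two failure probabilities are

$$F_n^*=\min_{x_i\ge0,\ \sum x_i\le T}\mathbb P\Big[\sum_{i=1}^nx_iY_i<1\Big],\qquad F_n=\mathbb P[\mathcal B(n,p)<k].$$

Let $X_1,X_2,\dots$ be independent Bernoulli$(\theta)$ variables. A *profile* with mean $v\in[0,1)$ is a finite sum

$$V=v+\sum_ib_i(X_i-\theta),\qquad b_i\ge-1.$$

When $v=v_n$, it represents the allocation that divides the budget in proportion to the weights $1+b_i$. Define the *cost* of a profile and the least cost by

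$$J(V)=\mathbb E\,z^{\lfloor V\rfloor},\qquad \Psi(v)=\inf\{J(V):V\text{ is a profile with mean }v\}.$$

Since $z^j\ge1-yj$ for every integer $j$, we have

$$J(V)\ge1-yv+y\,\mathbb E\langle V\rangle.\tag{1}$$

The constant profile has cost $1$, so $1-yv\le\Psi(v)\le1$. Our main result covers the whole regime $pT>1$.

**Theorem 1.** *For every fixed $\beta<1/3$,*

$$F_n^*=\big(\Psi(v_n)+O(n^{-\beta})\big)F_n .$$

*In particular, the gap $F_n-F_n^*$ is at most $\big(yv_n+O(n^{-\beta})\big)F_n$. If $T$ is an integer, then $\limsup F_n/F_n^*=pT$, and this value is approached along $n\equiv1\pmod T$.*

To state the exact results, define an allocation $\mathbf x^{(a)}$ for each integer $a$ with $|a|<n$:

- If $a\ge0$, then $a$ nodes store $2T/(n+a)$ and the others store $T/(n+a)$.
- If $a<0$, then $|a|$ nodes are empty and the others store $T/(n+a)$.

Put $\Lambda(b)=\ln\mathbb E z^{b(X_1-\theta)}$, which is strictly convex, and positive for $b\neq0$. The profile of $\mathbf x^{(a)}$ has cost $\psi_a(v_n)$, where

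$$\psi_a(v)=z^{\lfloor v-a\theta\rfloor}\big(1-\theta+\theta z^{\operatorname{sgn}a}\big)^{|a|}=z^{v-\langle v-a\theta\rangle}e^{|a|\Lambda(\operatorname{sgn}a)}.\tag{2}$$

Let $\Psi_0(v)=\min_a\psi_a(v)$. By (2), the minimizers are bounded in terms of $p$ and $T$. We give conditions for the following statement to hold:

$$\mathbf x^{(a)}\text{ is an optimal allocation for some }a\text{ that minimizes }\psi_a(v_n).\tag{$\star$}$$

Optimality here is exact, and is among all allocations.

**Theorem 2.** *Let $T>1$ be any real number.*

*(a) There is $p_0(T)>1/T$ such that, for every $p\in(1/T,p_0(T))$, statement $(\star)$ holds for all large $n$.*

*(b) For every $p>1/T$ there is $v_0>0$ such that maximal spreading is optimal for all large $n$ with $v_n\le v_0$.*

For rational budgets there is an explicit criterion. It uses the quantity

$$D(v)=\frac{\Psi_0(v)-(1-yv)}{y}\in[0,v].$$

**Theorem 3.** *Let $T=s/s'$ in lowest terms. Then $(\star)$ holds for all large $n$ with*

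$$D(v_n)<\min\{1/s,\ \theta(1-\theta)\}.$$

*If $T\in\{\frac54,\frac43,\frac32,2,3,4,5\}$, this inequality holds for every $n$ and every $p>1/T$.*

Suppose now that $T$ is an integer, and write $v_n=\ell/T$, so that $\ell=(-n)\bmod T$. If $a\not\equiv\ell\pmod T$, then $\psi_{a+1}(v_n)<\psi_a(v_n)$. By (2), the only possible minimizers are therefore $\ell$ and $\ell-T$. Statement $(\star)$ then implies that it is optimal either to double $\ell$ nodes or to empty $T-\ell$ nodes.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every integer $T\ge2$ and every $p>1/T$, statement $(\star)$ holds for all large $n$ such that $pT\le1+c$ or $\ell\le cT$.*

We do not compute $n_0$, $p_0$, $v_0$, or $c$. Some restriction on the parameters is necessary: an example at the end of Section III shows that $(\star)$ can fail for arbitrarily large $n$.

## III. ANALYSIS

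We use four standard facts. Here $Z=\sum a_i(X_i-\theta)$, constants depend only on $\theta$, and distance between laws means Kolmogorov distance unless stated otherwise.

**(F1)** If $\max|a_i|\le\varepsilon\|a\|$, then $Z$ is within $O(\varepsilon)$ of $\mathcal N(0,\theta(1-\theta)\|a\|^2)$ (Berry–Esseen [14]). If also $\sum a_i=0$, then the sum of the $a_i$ over a uniform subset of fixed density $q$ is within $O(\varepsilon/\sqrt{q(1-q)})$ of $\mathcal N(0,q(1-q)\|a\|^2)$ (Höglund [15]).

**(F2)** If $N$ of the coefficients satisfy $|a_i|\ge\Delta>0$, then $Z$ lies in any given interval of length $2\Delta$ with probability $O(N^{-1/2})$ (Kolmogorov–Rogozin [14]).

**(F3)** The color sequences obtained by drawing $h$ balls with and without replacement from $n$ balls of two colors are within total variation distance $4h/n$ (Diaconis–Freedman [16]).

**(F4)** There is $\alpha=\alpha(\theta)>0$ with $\mathbb P[Z\le-\alpha\|a\|]\ge\alpha$. Indeed, $\mathbb EZ^4=O(\|a\|^4)$, so Hölder's inequality shows that $\mathbb EZ_-=\frac12\mathbb E|Z|$ is at least a constant times $\|a\|$. Now apply the Paley–Zygmund inequality to $Z_-$.

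By (F4), $J(V)\ge\mathbb Ez^V\ge\alpha z^{1-\alpha\|b\|}$. Hence

$$J(V)\le2\quad\Longrightarrow\quad t\|b\|\le\big(t+\ln(2/\alpha)\big)/\alpha.\tag{3}$$

Let $F(b)$ be the failure probability of the allocation with weights $1+b_i$, and let $V$ be its profile. This allocation fails exactly when $\sum(1+b_i)(Y_i-\theta)<0$. If $k-j$ nodes are accessed, the condition reads $V(Y)<j$.

Write $|X|=X_1+\dots+X_n$, let $\mathbb P_j$ denote conditioning on $|X|=k-j$, and put $\pi_j=\mathbb P[\mathcal B(n,p)=k-j]/F_n$. The accessed set is uniform given its size, so

$$\frac{F(b)}{F_n}=\sum_j\pi_j\,\mathbb P_j[V<j],\qquad\text{while}\qquad J(V)=\sum_{j\in\mathbb Z}yz^{j-1}\,\mathbb P[V<j].\tag{4}$$

Let $K=K(p,T)$ be a sufficiently large constant. The ratio $\pi_{j+1}/\pi_j$ is at most $z$ for $j\ge1$, and equals $z(1+O(\ln n/n))$ for $|j|\le K\ln n$. Since $\sum_{j\ge1}\pi_j=1$, it follows that

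$$\pi_j=yz^{j-1}\big(1+O(\ln^2n/n)\big)\qquad(|j|\le K\ln n).\tag{5}$$

**Lemma 1.** *If at most $m\le n/2$ of the $b_i$ are nonzero, then*

$$F(b)/F_n\le\big(1+O((m+\ln^2n)/n)\big)J(V).$$

*Proof of Lemma 1:* We have $\pi_j=\pi_0z^j\,\mathbb P[|X|=k-j]/\mathbb P[|X|=k]$. Thus

$$\frac{F(b)}{F_n}=\pi_0\sum_jz^j\,\frac{\mathbb P[V<j,\ |X|=k-j]}{\mathbb P[|X|=k]}.$$

Given $m$ coordinates that determine $V$, the probability of $|X|=k-j$ is at most $\max_r\mathbb P[\mathcal B(n-m,\theta)=r]$. By Stirling's formula, this is $(1+O((m+1)/n))\,\mathbb P[|X|=k]$. Now use (5) for $\pi_0$ and the second identity in (4). ∎

For a matching lower bound we must compare $\mathbb P_j$ with $\mathbb P$ for arbitrary weights. This is possible once the weights are suitably centered. Set

$$\varepsilon=n^{-1/3},\qquad N=\lceil\varepsilon^{-2}\rceil,\qquad M=N+\lceil2\varepsilon^{-2}\ln n\rceil.$$

**Lemma 2.** *(a) For every $w\in\mathbb R^n$ there is a set $I$ of at least $n-M$ indices with the following property. If $\bar w$ is the mean of $w$ on $I$, then the laws of $\sum_{i=1}^n(w_i-\bar w)(X_i-\theta)$ under $\mathbb P$ and $\mathbb P_j$ are within $O(\varepsilon\ln^2n)$, uniformly in $w$ and in $|j|\le K\ln n$.*

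*(b) Every profile with coefficients $b$ is within $O(\varepsilon)$ of a profile with the same mean whose coefficient vector $b'$ has at most $2M$ nonzero entries and satisfies $\|b'\|\le\|b\|$.*

*Proof of Lemma 2:* (a) Start with $I_0=\{1,\dots,n\}$. Let $\bar w_h$ be the mean of $w$ on $I_h$, and let $\sigma_h^2=\sum_{I_h}(w_i-\bar w_h)^2$. If $h<M$ and some $i\in I_h$ has $|w_i-\bar w_h|>\varepsilon\sigma_h$, delete one such index to obtain $I_{h+1}$. In that case $\sigma_{h+1}^2\le(1-\varepsilon^2)\sigma_h^2$. Otherwise stop, put $I=I_h$, and let $H$ be the set of deleted indices.

Split the sum as $Z_H+Z_I$. By (F3), and because $(k-j)/n=\theta+O(\ln n/n)$, the laws of $(X_i)_{i\in H}$ under $\mathbb P$ and $\mathbb P_j$ are within total variation distance $O(M\ln n/n)=O(\varepsilon\ln^2n)$.

Suppose first that we stop at $h<M$. If $\sigma_h=0$, then $Z_I=0$ and we are done. Otherwise, condition on the coordinates in $H$. Under $\mathbb P_j$, the ones in $I$ form a uniform subset of density $\theta+O(M/n)$. By (F1), under either measure the conditional law of $Z_I$ is within $O(\varepsilon+M/n)$ of $\mathcal N(0,\theta(1-\theta)\sigma_h^2)$. The claim follows.

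Suppose instead that we stop at $h=M$. Then $\sigma_N>0$ and $\sigma_M\le\sigma_N/n$. For $h<N$ and large $n$, Cauchy–Schwarz gives

$$|\bar w_h-\bar w|\le\sigma_h/\sqrt{|I|}\le\varepsilon\sigma_h/2.$$

So the first $N$ deleted indices satisfy $|w_i-\bar w|\ge\Delta:=\varepsilon\sigma_N/2$. By (F2), under $\mathbb P$ the sum $Z_H$ has mass $O(\varepsilon)$ on every interval of length $2\Delta$. Under either measure, $Z_I$ has mean zero and variance at most $\sigma_M^2$, so $|Z_I|>\Delta$ has probability $O((\varepsilon n)^{-2})$. Both laws of $Z_H+Z_I$ are therefore within $O(\varepsilon\ln^2n)$ of the law of $Z_H$ under $\mathbb P$.

(b) Run the same procedure on $b$, with every mean $\bar w_h$ replaced by $0$. In the first case, replace the coefficients in $I$ by $N$ copies of $\sigma_h/\sqrt N$ and use (F1). In the second case, discard them and use (F2) as above. ∎

**Lemma 3.** *For large $n$, some optimal allocation has a profile $V_n$ with $J(V_n)\le F_n^*/F_n+n^{-1/3+o(1)}$.*

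*Proof of Lemma 3:* Apply Lemma 2(a) to an optimal allocation $w$ that uses the whole budget. If $\bar w=0$, then at most $M$ nodes are nonempty, so $F_n^*\ge(1-p)^M$. This is impossible for large $n$, since $F_n$ decays exponentially. We may thus put $b_i=w_i/\bar w-1$. Let $V_n$ be the resulting profile.

Let $J'$ be the sum defining $J$ in (4), restricted to $-K\sqrt{\ln n}\le j\le K\ln n$. The coefficients $yz^{j-1}$ in this range sum to $n^{o(1)}$. Hence (4), (5), and Lemma 2(a) give

$$J'(V_n)\le F_n^*/F_n+n^{-1/3+o(1)}\le2.$$

Fix $j_0<0$ with $\alpha yz^{j_0-1}>2$. Then $\mathbb P[V_n<j_0]<\alpha$, and (F4) gives $\|b\|\le(1-j_0)/\alpha$.

For any profile, Hoeffding's inequality gives $\mathbb P[V<j]\le\exp(-2j^2/\|b\|^2)$ for $j<0$. Thus $J-J'=O(1/n)$ when $\|b\|$ is bounded and $K$ is large enough. ∎

*Proof of Theorem 1:* Lemma 3 gives the lower bound on $F_n^*$. For the upper bound, take a profile $V$ with mean $v_n$ and $J(V)\le\Psi(v_n)+1/n$. Its coefficient norm is bounded, by (3). Let $V'$ be the profile supplied by Lemma 2(b). Truncating both costs as in the proof of Lemma 3 gives $J(V')\le J(V)+n^{-1/3+o(1)}$. Lemma 1 with $m=2M$ now proves the formula, and (1) gives the bound on the gap.

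If $T$ is an integer, then $v_n\le1-\theta$, so

$$\Psi(v_n)\ge1-y(1-\theta)=\frac1{pT}.$$

When $n\equiv1\pmod T$, we have $v_n=1-\theta$, and the profile $1-X_1$ attains this value. ∎

We turn to exact optimality. Lemma 1 applied to $\mathbf x^{(a)}$, together with Lemma 3 and (1), shows that

$$J(V_n)\le\Psi_0(v_n)+o(1),\qquad \mathbb E\langle V_n\rangle\le D(v_n)+o(1).\tag{6}$$

The next lemma treats profiles with integer coefficients. The one after it shows that, for rational $T$, a small expected fractional part forces the coefficients to be integers.

**Lemma 4.** *Consider a sequence of profiles with means $v_n$, integer coefficients $m_i$, and costs at most $\Psi_0(v_n)+o(1)$. For large $n$, each is, up to relabeling, the profile of some $\mathbf x^{(a)}$ with $\psi_a(v_n)=\Psi_0(v_n)$.*

*Proof of Lemma 4:* Let $a=\sum m_i$. The cost is $z^{v_n-\langle v_n-a\theta\rangle}\exp\sum\Lambda(m_i)$. For integers $m$, strict convexity gives $\Lambda(m)\ge m\Lambda(1)$, with equality only for $m\in\{0,1\}$. Likewise $\Lambda(m)\ge-m\Lambda(-1)$, with equality only for $m\in\{0,-1\}$.

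The cost is therefore at least $\psi_a(v_n)\ge\Psi_0(v_n)$, with equality throughout only in the case described. By (3), $\|m\|$ is bounded, so the costs and the numbers $\Psi_0(v_n)$ range over a finite set. Equality must thus hold for large $n$. ∎

**Lemma 5.** *Let $\theta=s'/s$, and let $V$ be a profile whose mean $v$ is a multiple of $1/s$. If some coefficient is not an integer, then $\mathbb E\langle V\rangle\ge\min\{1/s,\theta(1-\theta)\}$.*

*Proof of Lemma 5:* Give each index $i$ an independent uniform $s'$-subset $S_i$ of $\{1,\dots,s\}$. Let $V^{(h)}$ be the value of $V$ at $X_i=\mathbf I[h\in S_i]$. Each $V^{(h)}$ has the law of $V$, and $\sum_hV^{(h)}=sv$. So $W=\sum_h\langle V^{(h)}\rangle$ is an integer, and $\mathbb EW=s\,\mathbb E\langle V\rangle$.

Suppose $b_1\notin\mathbb Z$, and condition on all $S_i$ with $i\ne1$. If no choice of $S_1$ gives $W=0$, then $W\ge1$. If some choice $S^0$ gives $W=0$, then for every $S_1$,

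$$W=|S_1\setminus S^0|\,\big(\langle b_1\rangle+\langle-b_1\rangle\big)=|S_1\setminus S^0|.$$

This has mean $s\theta(1-\theta)$. ∎

*Proof of Theorem 3:* The means $v_n$ are multiples of $1/s$ and take finitely many values. By (6) and Lemma 5, $V_n$ has integer coefficients for all large $n$ satisfying the hypothesis. Lemma 4 gives $(\star)$.

For the listed budgets, $s\le5$ and $\theta\in\{1/s,1-1/s\}$, so the threshold is $(s-1)/s^2$. Write $v_n=\ell/s$. If $\ell=s-1$, one of the choices $a=\pm1$ gives a $\{0,1\}$-valued profile, and $D(v_n)=0$. If $\ell\le s-2$, one of the choices $a=\pm\ell$ gives a profile distributed as $\mathcal B(\ell,1/s)$. Then

$$D(v_n)\le\frac{(1-y/s)^\ell-1+\ell y/s}{y}\le\binom\ell2\frac y{s^2}<\frac{s-1}{s^2}.\qquad∎$$

Lemma 5 is not available for irrational $T$. Instead we round the coefficients to integers and show that rounding does not increase the failure probability. Two auxiliary lemmas are needed.

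**Lemma 6.** *Let $R$ be a constant plus a linear combination of independent Bernoulli variables, with arbitrary parameters and with coefficients in $[-\frac12,\frac12]$. If $\mathbb E\operatorname{dist}(R,\mathbb Z)\le\omega\le1/20$, then $\operatorname{Var}R\le\omega$ and $\operatorname{dist}(\mathbb ER,\mathbb Z)\le4\omega$.*

*Proof of Lemma 6:* For $|r|\le1/2$,

$$|1-q+qe^{2\pi\mathrm ir}|^2=1-4q(1-q)\sin^2\pi r\le e^{-16q(1-q)r^2}.$$

Hence $1-2\pi\omega\le|\mathbb Ee^{2\pi\mathrm iR}|\le e^{-8\operatorname{Var}R}$, which gives $\operatorname{Var}R\le\omega$. After an integer shift and a reflection, we may assume $\delta=\mathbb ER\in[0,\frac12]$. Since $\operatorname{dist}(x,\mathbb Z)\ge x-x^2$, we get $\omega\ge\delta-\delta^2-\operatorname{Var}R\ge\delta/2-\omega$. ∎

**Lemma 7.** *Let $\rho,\rho'\in(0,\frac23]$, and suppose that*

$$\mathbb E[(Z'+\rho Z)^2\mid Z]\le\tau^2,\qquad \mathbb E[(Z+\rho'Z')^2\mid Z']\le\tau^2.$$

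*Then, for $u>3\tau/\rho$,*

$$\mathbb P[Z\ge u]\le\frac{8\tau^2}{\rho^2u^2}\,\mathbb P[Z'\le-\rho u/2].$$

*Proof of Lemma 7:* Put $\kappa=\rho u/2$ and $E=\{Z\ge u,\ |Z'+\rho Z|\le\kappa\}$. Chebyshev's inequality given $Z$ shows that $\mathbb P[E]\ge\frac12\mathbb P[Z\ge u]$. On $E$ we have $Z'\le-\kappa$ and

$$Z+\rho'Z'\ge(1-\rho\rho')u-\rho'\kappa\ge\kappa.$$

Chebyshev's inequality given $Z'$ shows that $\mathbb P[E]\le(\tau/\kappa)^2\,\mathbb P[Z'\le-\kappa]$. ∎

**Lemma 8.** *For every $T>1$ and $z_1\in(0,1)$ there is $\eta>0$ such that, for every fixed $p>1/T$ with $z\ge z_1$, statement $(\star)$ holds for all large $n$ with $D(v_n)\le\eta$.*

*Proof of Lemma 8:* In this proof, the constants in $O(\cdot)$ depend only on $T$ and $z_1$, and $\eta$ is sufficiently small in terms of them. Write $V=V_n$ and $\theta_0=\min\{\theta,1-\theta\}$. By (6), $\mathbb E\langle V\rangle\le2\eta$ for large $n$.

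*Step 1: rounding.* Write $b_i=m_i+r_i$, where $m_i$ is a nearest integer. By Lemma 6, for a suitable integer $m_0$ we have $V=L+R$ with

$$L=m_0+\sum m_iX_i,\qquad R=\delta+\sum r_i(X_i-\theta),\qquad |\delta|+\|r\|^2=O(\eta).$$

If $\delta<0$, then (F4) and Chebyshev's inequality give $\mathbb P[-\frac12\le R<0]\ge\alpha-O(\eta)$. This contradicts $\mathbb E\langle V\rangle\le2\eta$. So $\delta\ge0$, and $L+\delta$ is a profile with mean $v_n$, integer coefficients, and cost $\mathbb Ez^L$.

*Step 2: identifying the rounded allocation.* Let $\tilde{\mathbb P}$ have density proportional to $z^L$. Under $\tilde{\mathbb P}$, the $X_i$ are independent with means

$$\theta_i=\frac{\theta z^{m_i}}{1-\theta+\theta z^{m_i}},\qquad |\theta_i-\theta|\le t|m_i|.$$

By (3), $t\|m\|\le2t\|b\|=O(1)$. Thus $\rho=\min_i\min\{\theta_i,1-\theta_i\}$ satisfies $1/\rho=O(1)$, and Cauchy–Schwarz gives $\tilde{\mathbb E}R=O(\sqrt\eta)$.

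Couple each $X_i$ with a Bernoulli$(\theta_i)$ variable $X_i'$ of correlation $-\rho$, independently over $i$. Lemma 7 applies to $Z=R-\tilde{\mathbb E}R$ and its copy $Z'$ built from the $X_i'$, with $\rho'=\rho$ and $\tau=\|r\|$. Taking $u=j/2$ gives

$$\tilde{\mathbb P}[R\ge j]\le O(\eta/j^2)\,\tilde{\mathbb P}[R<0]\qquad(j=1,2,\dots).$$

Summing over $j$, we find $\tilde{\mathbb E}\lfloor R\rfloor\le-\frac12\tilde{\mathbb P}[R<0]$. Therefore

$$J(V)=\mathbb Ez^L\cdot\tilde{\mathbb E}z^{\lfloor R\rfloor}\ge\mathbb Ez^L\Big(1+\frac y2\,\tilde{\mathbb P}[R<0]\Big).$$

By (6) and Lemma 4, the weights $1+m_i$ describe some $\mathbf x^{(a)}$ with $\mathbb Ez^L=\psi_a(v_n)=\Psi_0(v_n)$. It also follows that $\tilde{\mathbb P}[R<0]\to0$.

The set $H=\{i:m_i\ne0\}$ has size $|a|$, which is bounded in $n$, so $\mathbb P[R<0]\to0$ as well. On the other hand, by (F4),

$$\mathbb P\Big[R\le\delta-\theta_0\sum_H|r_i|\Big]\ge\alpha\theta_0^{|a|}.$$

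Hence $\sum_H|r_i|\le\delta/\theta_0=O(\eta)$ for large $n$.

*Step 3: exact comparison.* Return to the access model, and condition on which nodes of $H$ are accessed. Let $I$ be the complement of $H$, and let $A\subseteq I$ be its accessed part. There is an integer $h$, with $h-k$ bounded in $n$, such that $\mathbf x^{(a)}$ succeeds exactly when $|A|\ge h$, and the optimal allocation succeeds exactly when $|A|-h+R\ge0$.

Let $f$ be the fraction of $h$-subsets of $I$ on which the optimal allocation fails. Let $s_j$ be the fraction of $(h-j)$-subsets on which it succeeds. Put $\zeta=(1+z)/2$, and fix an integer $j_1$ with $j_1^2\ge1/(1-\zeta)$. We claim that, for large $n$,

$$s_j\le\frac f{4j^2}\qquad(1\le j\le j_1).\tag{7}$$

Let $\bar r$ be the mean of $r$ on $I$, and put $Z(A)=\sum_{i\in A}(r_i-\bar r)$. Since $|\bar r|\le\|r\|/\sqrt{|I|}$, for large $n$ and $h-j_1\le|A|\le h$ we have

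$$R=\delta+\sum_Hr_i(Y_i-\theta)+\bar r\,(|A|-\theta|I|)+Z(A)=Z(A)+O(\eta).$$

Choose a uniform pair $(A,A')$ of subsets of $I$ with

$$|A|=h-j,\qquad |A'|=h,\qquad |A\cap A'|=\big\lfloor(\theta^2-\theta_0\theta(1-\theta))|I|\big\rfloor.$$

Such pairs exist for large $n$. Given $A$, the set $A'$ consists of independent uniform samples from $A$ and from $I\setminus A$. Their densities tend to $\theta-\theta_0(1-\theta)$ and $\theta+\theta_0\theta$, respectively. So $Z(A')$ has conditional mean $-\rho Z(A)$, where now $\rho=\theta_0+o(1)$, and conditional variance at most $\|r\|^2$. The same holds with the two sets interchanged. Lemma 7 gives

$$s_j\le\mathbb P[Z(A)\ge j/2]\le O(\eta/j^2)\,\mathbb P[Z(A')\le-\theta_0/5]\le O(\eta/j^2)f,$$

which proves (7).

Success is preserved under adding nodes, so $s_j$ is nonincreasing in $j$. Also, for large $n$ and all $j\ge1$,

$$\mathbb P[\mathcal B(|I|,p)=h-j]\le\zeta^j\,\mathbb P[\mathcal B(|I|,p)=h].$$

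By (7) and the choice of $j_1$,

$$\sum_{j\ge1}\zeta^js_j\le\Big(\frac{\pi^2}{24}+\frac14\Big)f\le f.$$

Thus the probability that only the optimal allocation succeeds is at most the probability that only $\mathbf x^{(a)}$ succeeds. This holds for every conditioning on $H$, so $\mathbf x^{(a)}$ is optimal. ∎

*Proof of Theorem 2:* (a) Take $\eta$ from Lemma 8 with $z_1=1/2$. There is $a_0=a_0(T)$ such that every $n$ admits an integer $a\in[0,a_0]$ with

$$\langle v_n-a\theta\rangle=\langle-(n+a)\theta\rangle\le\eta/2.$$

For rational $\theta$, make $(n+a)\theta$ an integer. For irrational $\theta$, use the density of its multiples modulo $1$.

As $p\downarrow1/T$ we have $y\to0$. Uniformly in $v\in[0,1)$ and $0\le a\le a_0$,

$$\psi_a(v)=1-yv+y\langle v-a\theta\rangle+O(y^2).$$

So $D(v_n)\le\eta$ for every $n$ once $p$ is close enough to $1/T$, and Lemma 8 applies.

(b) Apply Lemma 8 with $z_1=z$, and recall that $D(v)\le v$. By (2), $a=0$ is the only minimizer of $\psi_a(v)$ when $v$ is small enough. ∎

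The ranges obtained so far may shrink as $T$ grows. Theorem 4 requires estimates that are uniform in $T$.

*Proof of Theorem 4:* All constants in $O(\cdot)$ are now absolute, while $o(1)$ still refers to $n\to\infty$ with $p$ and $T$ fixed. Write $V=V_n$ and $v=v_n=\ell\theta$. It suffices to prove that

$$\mathbb E\big[z^V\langle V\rangle\big]=o(1).\tag{8}$$

Indeed, $\mathbb Ez^{-V}$ is bounded in $n$, by (3) and Hoeffding's lemma. So (8) and Cauchy–Schwarz give $\mathbb E\langle V\rangle=o(1)$, and Lemmas 5 and 4 give $(\star)$.

Let $t_0$ be a small absolute constant, and choose $c$ much smaller. If $pT\le1+c$, then $t\le(pT-1)/(1-p)\le4c\le t_0$. The following two cases therefore cover the theorem.

*Case 1: $t\le t_0$.* Put $\theta(b)=\theta z^b/(1-\theta+\theta z^b)$, so that $\Lambda''(b)=t^2\theta(b)(1-\theta(b))$. For $|b|\le3/2$,

$$\theta(b)=\theta(1+O(t|b|)),\qquad \Lambda(b)=\tfrac12\theta(1-\theta)t^2b^2(1+O(t)),\qquad \Lambda'(b)=O(\theta t^2).\tag{9}$$

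Define

$$\varphi(x)=T\min_{j\in\mathbb Z}\big[\Lambda(1)(x-j)_++\Lambda(-1)(x-j)_-\big].$$

This function is subadditive and $1$-periodic, and $\varphi(x)\le t^2\operatorname{dist}(x,\mathbb Z)$. By (2), $\Psi_0(v)=z^ve^{\varphi(v)}$.

Let $\tilde{\mathbb P}$ have density proportional to $z^V$. Under it the $X_i$ are independent with means $\theta_i=\theta(b_i)$. Put $\omega=\tilde{\mathbb E}\langle V\rangle$. Since $J(V)=\mathbb Ez^V\cdot\tilde{\mathbb E}e^{t\langle V\rangle}$, Jensen's inequality and (6) give, for large $n$,

$$\sum\Lambda(b_i)+t\omega\le\varphi(v)+o(1)\le t^2.\tag{10}$$

In particular, $\omega\le t$.

Write $b_i=m_i+r_i$ with $m_i$ a nearest integer, taking $m_i=0$ when $|b_i|\le1/2$. Put $e_i=\theta b_i-\theta_ir_i$. Modulo $1$, the profile $V$ equals $v-\theta\sum b_i+\sum r_iX_i$, whose mean under $\tilde{\mathbb P}$ is $v-\sum e_i$. Lemma 6 and subadditivity give

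$$\varphi(v)\le4t^2\omega+\sum\varphi(e_i).$$

We bound the terms using (9), recalling that $b_i\ge-1$ and $\theta\le1/2$.

- If $|b_i|\le1/2$, then $e_i=O(\theta tb_i^2)$, so $\varphi(e_i)\le\Lambda(b_i)$.
- If $b_i\ge3/2$, then $0\le e_i\le\frac43\theta b_i$. By convexity, $\varphi(e_i)\le\frac43b_i\Lambda(1)\le\frac23b_i\Lambda(\frac32)\le\Lambda(b_i)$.
- Let $H$ be the set of remaining indices. For $i\in H$ we have $m_i=\pm1$ and $e_i=\theta m_i+(\theta-\theta_i)r_i$. Hence $\varphi(e_i)\le\Lambda(m_i)+O(\theta t^3|r_i|)\le\Lambda(b_i)+O(\theta t^2|r_i|)$.

By (9) and (10), $\theta|H|=O(1)$. So under $\tilde{\mathbb P}$, all coordinates in $H$ vanish with probability at least an absolute constant. Each pattern on $H$ with a single one has probability at least a constant times $\theta$. With $V_0=V-\sum_Hb_iX_i$, this gives

$$\tilde{\mathbb E}\langle V_0\rangle+\theta\sum_H\tilde{\mathbb E}\langle V_0+b_i\rangle=O(\omega).$$

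Since $|r_i|\le\langle V_0\rangle+\langle V_0+b_i\rangle$, we get $\theta\sum_H|r_i|=O(\omega)$. Altogether,

$$\varphi(v)\le\sum\Lambda(b_i)+O(t^2\omega).$$

Comparison with (10) yields $t\omega\le O(t^2\omega)+o(1)$. For small $t_0$ this forces $\omega=o(1)$, and (8) follows because $\mathbb Ez^V\le J(V)\le2$.

*Case 2: $t>t_0$ and $v\le c$.* Now $1/y=O(1)$. Theorem 3 covers $\ell=0$, so assume $\theta\le v$.

Define $g(j)=z^j-1+yj$ for integers $j$, and extend $g$ by linear interpolation. It is convex and nonnegative, and it vanishes on $[0,1]$. Put

$$Q(x)=yz^{\lfloor x\rfloor}\langle x\rangle,\qquad G(x)=z^{\lfloor x\rfloor}-1+yx=g(x)+Q(x)=g(\lfloor x\rfloor)+y\langle x\rangle.$$

Let $d(x)=\operatorname{dist}(x,\{0,1\})$. Since $g(2)=y^2$ and $g(-1)\ge y^2$, we have $G\ge y^2d$.

Put $\gamma_m=\mathbb Eg(\mathcal B(m,\theta))=(1-\theta y)^m-1+m\theta y$. Then $0\le\gamma_{m+1}-\gamma_m\le m\theta^2$, and so

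$$\gamma_\ell\le v^2/2,\qquad \gamma_m\ge\gamma_\ell-v\theta|m-\ell|.\tag{11}$$

By (6), for large $n$,

$$\mathbb EG(V)\le\gamma_\ell+o(1)\le v^2.\tag{12}$$

Consequently $\mathbb E|V|\le v+2\,\mathbb Ed(V)=O(v)$.

Let $H=\{i:|b_i|>1/2\}$. Choose $h=\min\{|H|,T\}$ of its indices, and condition on all other coordinates. If $|V|<1/4$ when the chosen coordinates all vanish, then $|V|>1/4$ whenever exactly one of them is $1$. Thus

$$\mathbb P[|V|\ge1/4]\ge\min\{(1-\theta)^h,\ h\theta(1-\theta)^{h-1}\}\ge h\theta/4.$$

The left side is $O(v)$. For small $c$ this rules out $h=T$, and so $\theta|H|=O(v)$.

Put $S=\sum_HX_i$, $V_0=V-\sum_Hb_iX_i$, and $\xi=\mathbb E[G(V);S\le1]\le v^2$. We have $\mathbb P[S=0]\ge1/2$, and each pattern on $H$ with a single one has probability at least $\theta/2$. Therefore

$$\mathbb Ed(V_0)+\theta\sum_H\mathbb Ed(V_0+b_i)=O(\xi).\tag{13}$$

By Lemma 6, $\operatorname{Var}V_0=O(\xi)$, and $\mathbb EV_0$ is within $O(\xi)$ of an integer. That integer is $0$, because $\mathbb E|V_0|\le2\,\mathbb E|V|=O(v)$. The inequality $|x|\le\operatorname{dist}(x,\mathbb Z)+2x^2$ now gives $\mathbb E|V_0|=O(\xi)$. Then (13) gives $\theta\sum_Hd(b_i)=O(\xi)$.

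Let $L=\sum_{b_i>1/2}X_i$, which is distributed as $\mathcal B(m,\theta)$ for some $m$. We have $|V-L|\le|V_0|+\sum_Hd(b_i)X_i$. By independence and $\theta|H|=O(v)$, it follows that

$$\theta|m-\ell|=|\mathbb E(V-L)|=O(\xi),\qquad \mathbb E\big[|V-L|;S\ge2\big]=O(v\xi).$$

The right slope of $g$ at $L\ge0$ lies in $[0,1]$, so $g(V)\ge g(L)-|V-L|$. Also $g(L)=0$ when $S\le1$. With (11), these facts give $\mathbb E[g(V);S\ge2]\ge\gamma_\ell-O(v\xi)$.

Finally, $\xi\ge\mathbb E[Q(V);S\le1]$. Hence, for small $c$,

$$\mathbb EG(V)\ge\gamma_\ell+(1-O(v))\xi+\mathbb E[Q(V);S\ge2]\ge\gamma_\ell+\tfrac12\mathbb EQ(V).$$

By (12), $\mathbb EQ(V)=o(1)$. Since $Q(x)\ge yz^x\langle x\rangle$, this proves (8). ∎

We close with the example promised in Section II. Fix $p>2/3$, let $T$ be a large integer, and take $n\equiv2\pmod T$, so that $v_n=1-2\theta$. Giving four nodes a half share produces the profile $V=1-\frac12(X_1+\dots+X_4)$. As $T\to\infty$,

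$$\frac{J(V)}z\to\frac{1+3p}{1-p},\qquad \frac{\psi_{-2}(v_n)}z\to\frac1{(1-p)^2},\qquad \frac{\psi_{T-2}(v_n)}z\to\infty.$$

The first limit is the smallest, because $p>2/3$. So $J(V)<\Psi_0(v_n)$ for every sufficiently large fixed $T$. By (4), (5), (F3), and Fatou's lemma, $\mathbf x^{(a)}$ fails with probability at least $(\psi_a(v_n)-o(1))F_n$ for fixed $a$. Lemma 1 then shows that the half-share allocation is strictly better than both candidates, so $(\star)$ fails for all large $n$ in this residue class. Theorem 1 still applies here, but we do not identify an exactly optimal allocation.
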